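\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\bx}{\bar x}
\newcommand{\bc}{\bar c}
\newcommand{\de}{\delta}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Int}{int}
\renewcommand\theenumi{\roman{enumi}}
\renewcommand\labelenumi{\textup{(\theenumi)}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Borwein--Preiss Vector Variational Principle\\ with Finitely Many Centres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
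The perturbation in the Borwein--Preiss vector variational principle of Kruger, Plubtieng and Seangwattana is a series of gauge-type functions centred at the terms of a convergent sequence.
We prove that, for every translation invariant gauge, the initial point and two further centres already produce a minimal point if the underlying Banach space has the point of continuity property.
Three further centres suffice if the space embeds in a Banach lattice not containing $c_0$.
One centre fewer is needed for powers of a norm.
All four numbers are optimal, and a Banach lattice admits such a finite principle if and only if it does not contain $c_0$.
The theorem also gives strong minimality and needs neither pointedness nor interior points of the ordering cone.
The finite-sum case of the earlier theorem is shown to be false in the generality in which it was stated.
\end{abstract}

\noindent\textbf{AMS Subject Classification:} 49J52; 49J53; 46B22; 46B42

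\section{Introduction}

A variational principle turns an approximate solution of a minimization problem into an exact solution of a nearby problem.
The simpler the perturbation, the more the principle says about the original problem.

Ekeland's perturbation \cite{Eke74} consists of a single term, but it is not differentiable.
Borwein and Preiss \cite{BorPre87} gained differentiability by passing to an infinite series of powers of the norm with different centres.
Series of this kind also appear in the metric version of Li and Shi \cite{LiShi00} and in later work \cite{LoeWan01,KPS1,BCK25}.
The principle of Deville, Godefroy and Zizler \cite{DGZ93} uses dilations of a bump function at infinitely many scales.
Two classical results avoid the series.
In a reflexive space with a Kadec norm, one power of the norm is enough \cite[Theorem~5.2]{BorPre87}.
In a space with the Radon--Nikod\'ym property (RNP), Stegall's principle \cite{Ste78} supplies linear perturbations; see also \cite{FHV96}.
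Neither result extends beyond the RNP.

Vector versions of the Borwein--Preiss principle are due to Bednarczuk and Zagrodny \cite{BedZag10} and to Kruger, Plubtieng and Seangwattana \cite[Theorem~11]{KPS2}.
In the latter theorem the perturbation is
\[
\Bigl(\sum_{0\le i<N}\de_i\rho(\cdot,x_i)\Bigr)\bc,
\]
where $\rho$ is a gauge-type function, $\bc$ is an interior point of the ordering cone, and the weights $\de_i$ and the first centre $x_0$ are prescribed.
That theorem is stated for finite $N$ too, but in this case it can fail when $\rho$ does not satisfy the triangle inequality (Remark~\ref{R}.3).
This leaves the question of when finitely many centres are sufficient, and how many are needed.

Theorem~\ref{main} below sharpens the case $N=+\infty$ of \cite[Theorem~11]{KPS2} in every complete metric space.
Its main assertion is that, in two large classes of Banach spaces and for every translation invariant $\rho$, the construction can be made to \emph{terminate}.
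The terms centred at $x_0,x_1,\ldots,x_k$ already produce a minimal point $\bx$, and all the remaining centres coincide with $\bx$.
The number $k$ is as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & powers of a norm & any invariant gauge\\ \hline
spaces with the point of continuity property & $1$ & $2$\\
subspaces of Banach lattices not containing $c_0$ & $2$ & $3$
\end{tabular}
\end{center}
Both classes contain spaces without the RNP, for instance the predual of the James tree space and $L_1[0,1]$, respectively.
No convexity or smoothness of $\rho$ is assumed.
No entry of the table can be lowered, and no finite $k$ works for all equivalent norms on a space containing $c_0$.

The centres are found simultaneously, by exchanging coordinates between two nearly optimal configurations.
The following earlier ideas are related to this argument or used in it.
Points of continuity were employed by Borwein, Jim\'enez-Sevilla and Moreno \cite{BJM02} to obtain nearest points in convex bodies.
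Our treatment of lattices is a discrete counterpart of the theory of the analytic RNP.
Proposition~\ref{conv} is modelled on the theorem of Bukhvalov and Danilevich \cite{BukDan82} and uses the submartingale property of a power $p<1$ of the modulus (cf.\ Janson \cite{Jan77}).
Proposition~\ref{sub} is modelled on the plurisubharmonic variational principle of Ghoussoub, Lindenstrauss and Maurey \cite{GLM89,GhoMau89} and uses a Baire category scheme as in \cite{DGZ93}.
The reduction to real-valued functions is by the Gerstewitz functional \cite{GerWei90}.

Section~\ref{S2} develops these tools and ends with an attainment result for sums of translates.
The variational principle is proved in Section~\ref{S3}.
Section~\ref{S4} compares it with \cite{KPS2}, proves that it is optimal and lists some consequences.

All vector spaces are real.
We write $d$ for a metric and for the distance to a set, $\B$ for the closed unit ball, $\Lip\psi$ for the Lipschitz constant of $\psi$, and $\E$ for expectation.
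A space \emph{contains $c_0$} if it has a subspace isomorphic to $c_0$.

\section{Minimality, martingales, sums of translates}\label{S2}

Let $X$ be a metric space, $Y$ a normed space, $C\subset Y$ a closed convex cone and $\bc\in C\setminus(-C)$.
Set
\[
\kappa:=d(\bc,-C)>0.
\]
A function $f:X\to Y$ has \emph{closed sublevel sets} if $\{x\in X\mid y-f(x)\in C\}$ is closed for each $y\in Y$.
An inclusion $y-t\bc\in C$ with $t=+\infty$ is regarded as false.

\begin{defn}[cf.\ \cite{LiShi00,KPS2}]
A continuous $\rho:X\times X\to[0,\infty]$ is a \emph{gauge-type function} if it vanishes on the diagonal and
$\inf\{\rho(x,u)\mid d(x,u)\ge r\}>0$ for every $r>0$.
If $X$ is a Banach space and $\rho(x,u)=\rho(x-u,0)$ for all $x,u$, we call $\rho$ \emph{invariant}.
\end{defn}

\begin{defn}[\cite{KPS2}]
A point $x_0\in X$ is \emph{$\epsilon$-minimal for $f$ with respect to $\rho$ and $\bc$} if
\[
f(x_0)-f(x)-\rho(x,x_0)\bc\in C
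\quad\Longrightarrow\quad
f(x)-f(x_0)\in C+\epsilon\B.
\]
\end{defn}

We first record standard properties of the Gerstewitz scalarization.

\begin{prop}\label{scal}
Let $f:X\to Y$ have closed sublevel sets, let $x_0\in X$, and put
\[
\varphi(x):=\inf\{t\in\R\mid f(x_0)+t\bc-f(x)\in C\}.
\]
\begin{enumerate}
\item
$\varphi:X\to\R\cup\{+\infty\}$ is lower semicontinuous, $\varphi(x_0)=0$, and, for $t\in\R$, one has $\varphi(x)\le t$ if and only if $f(x_0)+t\bc-f(x)\in C$.
\item
If $f(u)-f(x)-t\bc\in C$, then $\varphi(x)+t\le\varphi(u)$.
\item
If $f(x)-f(x_0)\in C+\epsilon\B$, then $\varphi(x)\ge-\epsilon/\kappa$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) The set of admissible $t$ is closed and, with each of its elements, contains all larger numbers.
It is not all of $\R$: otherwise, dividing by $|t|$ and letting $t\to-\infty$, we would get $-\bc\in C$.
This proves the equivalence and hence the lower semicontinuity.
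Also, $t\bc\in C$ exactly when $t\ge0$, so $\varphi(x_0)=0$.

(ii) If $\varphi(u)<\infty$, add the given inclusion to $f(x_0)+\varphi(u)\bc-f(u)\in C$.

(iii) If $t:=\varphi(x)<0$, add the given inclusion to the one in (i).
Then $t\bc\in C+\epsilon\B$, and so $|t|\kappa=d(t\bc,C)\le\epsilon$.
\end{proof}

In the rest of this section $X$ is a Banach space.

\begin{defn}
We say that $X$ has property
\begin{itemize}
\item[$(P_1)$]
if every nonempty bounded subset of $X$ has nonempty relatively weakly open subsets of arbitrarily small diameter;
\item[$(P_2)$]
if $X$ is isomorphic to a subspace of a Banach lattice which does not contain $c_0$.
\end{itemize}
\end{defn}

Property $(P_1)$ is the \emph{point of continuity property}.
It follows from the RNP and is strictly weaker, as the predual of the James tree space shows; cf.\ \cite{EdgWhe84}.
Every $L_1(\mu)$ has $(P_2)$, while $L_1[0,1]$ fails $(P_1)$.

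Equip $X^2$ with the sum norm.
Let $\Xi:=\{(\pm1,0),(0,\pm1)\}\subset\R^2$, and write $\xi h:=(\alpha h,\beta h)\in X^2$ for $\xi=(\alpha,\beta)\in\Xi$ and $h\in X$.
A function $\psi:X^2\to\R$ will be called \emph{cross-subharmonic} if
\[
\psi(w)\le\frac14\sum_{\xi\in\Xi}\psi(w+\xi h)
\quad\text{for all }w\in X^2,\ h\in X.
\]
Let $\xi_1,\xi_2,\ldots$ be independent and uniformly distributed on $\Xi$.
A \emph{cross martingale} is a sequence
\[
M_0=0,\qquad M_m=\sum_{j=1}^m\xi_jh_j(\xi_1,\ldots,\xi_{j-1}),
\qquad\text{where }h_j:\Xi^{j-1}\to X.
\]
Finite cross martingales can be concatenated.
After $m$ steps we may select a finite cross martingale for each of the $4^m$ outcomes, pad these with zero increments to a common length, and run the selected one on $\xi_{m+1},\xi_{m+2},\ldots$

\begin{prop}\label{conv}
If $X$ has $(P_2)$, then every cross martingale with $K:=\sup_m\E\|M_m\|<\infty$ converges in $X^2$ almost surely.
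\end{prop}

\begin{proof}
\emph{Step 1.}
Let $|\cdot|$ be the Euclidean norm in $\R^2$.
We claim that, for some $p\in(0,1)$,
\begin{equation}\label{four}
|z|^p\le A_p(z,t):=\frac14\sum_{\xi\in\Xi}|z+t\xi|^p
\quad\text{for all }z\in\R^2,\ t\in\R.
\end{equation}
We may assume that $|z|=1$ and $t\ge0$.
The Laplacian of $|\cdot|^{1/2}$ equals $1/4$ on the unit circle, so Taylor's formula gives $A_{1/2}(z,t)=1+t^2/16+O(t^3)$ uniformly in $z$.
Hence there is a $t_0\in(0,2)$ such that $A_{1/2}(z,t)\ge1$ for $t\le t_0$.
For these $t$ and all $p\ge1/2$, Jensen's inequality gives $A_p\ge(A_{1/2})^{2p}\ge1$.
If $t\ge2$, then $|z+t\xi|\ge1$ for all $\xi$.
Finally, $A_1>1$ on the compact set $\{|z|=1,\ t_0\le t\le2\}$, because the four points $z+t\xi$ have mean $z$ and are not collinear.
Therefore $A_p>1$ on this set when $p<1$ is close enough to $1$.
This proves \eqref{four}.
Put $q:=1/p>1$.

\emph{Step 2.}
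The assertion is invariant under isomorphisms, so let $X$ be a closed subspace of a Banach lattice not containing $c_0$.
The countably many values of the functions $h_j$ lie in a separable closed sublattice $L$.
Every norm bounded increasing sequence in $L$ converges \cite[Theorem~1.c.4]{LinTza79}.
Thus $L$ is order continuous and, being separable, has a weak unit.
By \cite[Theorem~1.b.14]{LinTza79}, we can identify $L$ with an ideal of $L_1(\mu)$, where $\mu$ is a probability measure and the inclusion $L\subset L_1(\mu)$ is continuous.

Let $\Lambda$ be the $q$-convexification of $L$ \cite[Section~1.d]{LinTza79}, that is, the Banach lattice of measurable functions $u$ with $|u|^q\in L$, normed by $\|u\|_\Lambda:=\||u|^q\|_L^{1/q}$.
If $0\le u_m\uparrow u$ a.e.\ and $\{u_m\}$ is bounded in $\Lambda$, then $u_m^q\to u^q$ in $L$.
Since $(u-u_m)^q\le u^q-u_m^q$, it follows that $u_m\to u$ in $\Lambda$.
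Consequently the dominated convergence theorem holds in $\Lambda$, and $c_0$ is not lattice embeddable in $\Lambda$.
Disjoint unit vectors satisfy $\|u_1+\dots+u_m\|_\Lambda\le m^{1/q}$, so $\ell_1$ is not lattice embeddable either.
A Banach lattice in which neither space is lattice embeddable is reflexive \cite[Theorem~4.71]{AliBur06}.
Hence $\Lambda$ is reflexive.

\emph{Step 3.}
Each value of $M_m$ is now an $\R^2$-valued measurable function.
Put $U_m:=|M_m|^p\in\Lambda$, and note that
\begin{equation}\label{eqn}
\tfrac12\|w\|\le\bigl\||w|^p\bigr\|_\Lambda^q\le\|w\|
\quad\text{for all }w\in L\times L.
\end{equation}
Let $\E_m$ denote the conditional expectation given $\xi_1,\ldots,\xi_m$.
Applying \eqref{four} pointwise, we get $U_m\le\E_mU_{m+1}$.
So, for fixed $m$, the sequence $\{\E_mU_l\}_{l\ge m}$ is increasing, and
$\E\|\E_mU_l\|_\Lambda^q\le\E\|U_l\|_\Lambda^q\le K$.
It is therefore norm bounded for each of the $4^m$ outcomes, and converges in $\Lambda$ to some $V_m\ge U_m$.
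The sequence $\{V_m\}$ is a martingale with $\E\|V_m\|_\Lambda^q\le K$.
Such a martingale in a reflexive space converges almost surely \cite[Chapter~V]{DieUhl77}; denote its limit by $V$.

\emph{Step 4.}
For $\mu$-almost every point $s$, the sequence $\{M_m(s)\}$ is a martingale in $\R^2$.
By monotone convergence,
\[
\int\sup_m\E|M_m(s)|\,d\mu(s)=\sup_m\E\int|M_m|\,d\mu<\infty.
\]
By the theorems of Doob and Fubini, almost surely $M_m$ converges $\mu$-a.e.
Fix an outcome for which this holds and $V_m\to V$ in $\Lambda$.
The functions $W_{ml}:=|M_m-M_l|^p$ satisfy $W_{ml}\le U_m+U_l\le V_m+V_l$, whence
\[
W_{ml}\le\min\{W_{ml},2V\}+|V_m-V|+|V_l-V|.
\]
As $m,l\to\infty$, all three terms tend to $0$ in $\Lambda$, the first one by dominated convergence.
By \eqref{eqn}, $\{M_m\}$ is a Cauchy sequence in $X^2$.
\end{proof}

\begin{prop}\label{sub}
Let $X$ have $(P_2)$, let $D\subset X^2$ be nonempty and bounded, and let $v:D\to\R$ be bounded below.
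For every $\lambda>0$ there is a cross-subharmonic $\psi$ with $\Lip\psi\le\lambda$ such that all minimizing sequences of $v-\psi$ on $D$ converge to the same point of $X^2$.
\end{prop}

\begin{proof}
Let $\mathcal P$ be the set of Lipschitz cross-subharmonic functions vanishing at $0$.
It is closed under addition and complete in the metric $\Lip(\psi-\psi')$.
For $r>0$, let $O_r$ consist of all $\psi\in\mathcal P$ such that, for some $\eta>0$,
\[
\diam\bigl\{w\in D\mid v(w)-\psi(w)<\inf\nolimits_D(v-\psi)+\eta\bigr\}\le2r.
\]
If $\Lip(\psi'-\psi)\diam D<\eta/2$, the same estimate holds for $\psi'$ and $\eta/2$.
Thus $O_r$ is open.
It suffices to prove that it is dense, for then Baire's theorem provides a $\psi\in\bigcap_{j\in\N}O_{1/j}$ with $\Lip\psi\le\lambda$.

Suppose that some closed ball of $\mathcal P$, with centre $\psi_0$ and radius $\tau>0$, misses $O_r$.
The function $u:=v-\psi_0$ is bounded below on $D$.
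Take any $w_0\in D$ and put $D':=\{w\in D\mid\|w-w_0\|\ge r\}$.
This set is nonempty, since otherwise $O_r=\mathcal P$.
Define
\[
G(w):=\inf_{w'\in D'}\bigl(u(w')+\tau\|w-w'\|\bigr),
\qquad
\psi(w):=\inf_M\E\,G(w+M),
\]
where $M$ runs over the final terms of all finite cross martingales.
Both functions are finite and $\tau$-Lipschitz, and $\psi\le G\le u$ on $D'$.
Concatenation shows that $\psi$ is cross-subharmonic.
If $u(w_0)<\psi(w_0)$, then $\inf_D(u-\psi)<0\le\inf_{D'}(u-\psi)$, and so $\psi_0+\psi-\psi(0)\in O_r$, contrary to the assumption.
Hence $\psi(w_0)\le u(w_0)$.
Consequently, for every $\eta>0$, there are an $M$ as above and a $D$-valued function $w'$ of the same variables $\xi_j$ such that
\[
\|w'-w_0\|\ge r,
\qquad
\E\,u(w')+\tau\,\E\|w'-w_0-M\|\le u(w_0)+\eta.
\]

Since $w_0$ was arbitrary, we can repeat this step at each of the finitely many values of $w'$, and so on.
Concatenation yields a cross martingale $\{M_m\}$, integers $0=m_0<m_1<\ldots$ and $D$-valued functions $w_j$ of $\xi_1,\ldots,\xi_{m_j}$ such that
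\[
\|w_{j+1}-w_j\|\ge r,
\qquad
\E\,u(w_{j+1})+\tau\,\E\|R_j\|\le\E\,u(w_j)+2^{-j},
\]
where $R_j:=w_{j+1}-w_j-(M_{m_{j+1}}-M_{m_j})$.
As $u$ is bounded below, $\sum_j\E\|R_j\|<\infty$.
We have
\begin{equation}\label{dec}
w_j=w_0+M_{m_j}+\sum_{l<j}R_l.
\end{equation}
Since $D$ is bounded and $\E\|M_m\|$ is nondecreasing in $m$, it follows that $\sup_m\E\|M_m\|<\infty$.
By Proposition~\ref{conv} and \eqref{dec}, $\{w_j\}$ converges almost surely.
This contradicts $\|w_{j+1}-w_j\|\ge r$.
\end{proof}

The next proposition is the key to the main theorem.

\begin{prop}\label{key}
Let $X$ have $(P_n)$, where $n\in\{1,2\}$, and let $\gamma>0$.
Suppose that $F_0,\ldots,F_n:X\to\R\cup\{+\infty\}$ are lower semicontinuous with finite infima, and that the sets $\{F_i<\inf F_i+\gamma\}$ are bounded.
Then there exist $w_1,\ldots,w_n\in X$ such that
\begin{equation}\label{sum}
x\mapsto F_0(x)+\sum_{i=1}^nF_i(x-w_i)
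\end{equation}
attains its minimum on $X$, and this minimum is less than $\sum_{i=0}^n\inf F_i+\gamma$.
\end{prop}

\begin{proof}
We may assume that $\inf F_i=0$ for all $i$.
For $a=(a_0,\ldots,a_n)\in X^{n+1}$ and $w\in X^n$, put
\[
\Phi(a):=\sum_{i=0}^nF_i(a_i),\qquad
\pi(a):=(a_0-a_1,\ldots,a_0-a_n),\qquad
v(w):=\inf_{\pi(a)=w}\Phi(a).
\]
Thus $v(w)$ is the infimum of \eqref{sum}, $\inf v=0$, and $D:=\{v<\gamma\}$ is nonempty and bounded.
Let $\bar v\le v$ be the lower semicontinuous envelope of $v$.

Consider any $w$ with $\bar v(w)<\gamma$.
Choose $a^j\in X^{n+1}$ such that $\Phi(a^j)<\gamma$, $\Phi(a^j)\to\bar v(w)$ and $\pi(a^j)\to w$.
Passing to a subsequence, we may assume that each of the sequences $\{F_i(a^j_i)\}_j$ converges.
The points $z_j:=a^j_0$ form a bounded sequence.
If it has a subsequence converging to some $\bx$, then $a^j_i\to\bx-w_i$ along this subsequence for $i\ge1$, and
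\[
F_0(\bx)+\sum_{i=1}^nF_i(\bx-w_i)\le\bar v(w)\le v(w),
\]
which proves the assertion.
So it remains to select $w$ in such a way that $\{z_j\}$ must have a convergent subsequence.

For $1\le i\le n$, replace the coordinate $a^j_i$ of $a^j$ by $a^l_i$, and denote by $w^{i,j,l}$ the image of the resulting point under $\pi$.
Its $i$th coordinate is $(z_j-z_l)+(z_l-a^l_i)$, and its other coordinate, if any, is that of $\pi(a^j)$.
Let $J_i:X\to X^n$ be the $i$th coordinate embedding.
Then, as $j,l\to\infty$,
\begin{equation}\label{exch}
\limsup v(w^{i,j,l})\le\bar v(w),
\qquad
\|w^{i,j,l}-w-J_i(z_j-z_l)\|\to0.
\end{equation}

\underline{Let $n=1$.}
Starting from $U_0:=X$ and $\gamma_0:=\gamma$, we construct weakly open sets $U_m$ and numbers $\gamma_m$ such that $D_m:=U_m\cap\{v<\gamma_m\}$ is a nonempty subset of $D$.
Given $D_{m-1}$, use $(P_1)$ to find a weakly open $V$ such that $V\cap D_{m-1}$ contains a point $u$ and has diameter less than $1/m$.
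Take $\gamma_m\in(v(u),\gamma_{m-1})$ and a weakly open $U_m\ni u$ whose closure lies in $V\cap U_{m-1}$.
Then $D_m\subset D_{m-1}$ and $\diam D_m<1/m$.
Let $w$ be the common point of the norm closures of the sets $D_m$.
For every $m$, we have $w\in U_m$ and $\bar v(w)\le\gamma_{m+1}<\gamma_m$.

Suppose that, for this $w$, the sequence $\{z_j\}$ has no convergent subsequence.
After passing to a subsequence, $\|z_j-z_l\|\ge2/m$ for some $m$ and all $j\ne l$.
The set $U_m$ contains a basic weak neighbourhood of $w$, determined by finitely many functionals.
We may also assume that each of these functionals converges along $\{z_j\}$, and hence tends to $0$ along $\{z_j-z_{j+1}\}$.
By \eqref{exch}, $w^{1,j,j+1}\in D_m$ for all large $j$, and so $\|w^{1,j,j+1}-w\|\le1/m$.
Using \eqref{exch} again, we get $\limsup\|z_j-z_{j+1}\|\le1/m$, a contradiction.

\underline{Let $n=2$.}
Apply Proposition~\ref{sub} to $v$ on $D$, with $\lambda\diam D<\gamma$.
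Let $\alpha:=\inf_D(v-\psi)$, and let $w$ be the limit of the minimizing sequences.
Then
\[
\bar v(w)\le\alpha+\psi(w)\le\inf\nolimits_Dv+\lambda\diam D<\gamma.
\]
By \eqref{exch}, the four points $w^{1,j,l}$, $w^{1,l,j}$, $w^{2,j,l}$, $w^{2,l,j}$ belong to $D$ for large $j,l$, and they differ by $o(1)$ from the four points $w+\xi(z_j-z_l)$, $\xi\in\Xi$.
Since $\psi$ is Lipschitz and cross-subharmonic, the mean of $v-\psi$ over them is at most
\[
\bar v(w)-\psi(w)+o(1)\le\alpha+o(1).
\]
Each of the four values is at least $\alpha$, so each of them tends to $\alpha$.
Therefore $w^{1,j,l}\to w$ as $j,l\to\infty$, and \eqref{exch} shows that $\{z_j\}$ is a Cauchy sequence.
\end{proof}

\section{Vector variational principle with finitely many centres}\label{S3}

As in \cite{LiShi00,KPS2}, the number $N\in\N\cup\{+\infty\}$ of positive weights may be finite or infinite.
Given weights $\de_i$ and centres $x_i$, we write
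\[
g_m(x):=\sum_{i=0}^m\de_i\rho(x,x_i)\quad(0\le m<N),
\qquad
g(x):=\sum_{0\le i<N}\de_i\rho(x,x_i).
\]

\begin{thm}\label{main}
Let $X$ be a complete metric space, $Y$ a normed space, $C\subset Y$ a closed convex cone and $\bc\in C\setminus(-C)$.
Let $f:X\to Y$ have closed sublevel sets, and let $\rho$ be a gauge-type function.
Let $\epsilon$, $\epsilon_i$ $(i\in\N)$ and $\de_i$ $(0\le i<N)$ be positive numbers with $\epsilon_i\downarrow0$, and let $x_0$ be $\epsilon$-minimal for $f$ with respect to $\de_0\rho$ and $\bc$.
Assume one of the following:
\begin{itemize}
\item[\textup{(a)}]
$N=+\infty$;
\item[\textup{(b)}]
$X$ is a Banach space with $(P_n)$, $n\in\{1,2\}$, $\rho$ is invariant, and $k+2\le N\le+\infty$.
Here $k=n+1$, and one may take $k=n$ if the set
\[
S_0:=\{x\in X\mid f(x_0)-f(x)-\de_0\rho(x,x_0)\bc\in C\}
\]
is bounded.
\end{itemize}
Then there are $\bx\in X$ and a sequence $\{x_i\}_{i=1}^\infty$ converging to $\bx$ such that
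\begin{enumerate}
\item
$\displaystyle\rho(\bx,x_0)\le\frac{\epsilon}{\de_0\,d(\bc,-C)}$;
\item
$\rho(\bx,x_i)<\epsilon_i$ for all $i\in\N$;
\item
$g(\bx)<\infty$ and $f(x_0)-f(\bx)-g(\bx)\bc\in C$;
\item
for every $r>0$ there exist $m<N$ and $\eta>0$ such that
\[
f(\bx)+(g(\bx)+\eta)\bc-f(x)-g_m(x)\bc\notin C
\quad\text{whenever }d(x,\bx)\ge r.
\]
\end{enumerate}
In case \textup{(b)} they can be chosen so that \textup{(iv)} holds with $m=k+1$ and, in addition,
\begin{enumerate}
\setcounter{enumi}{4}
\item
$x_i=\bx$ for all $i>k$, and
\[
f(\bx)+g_k(\bx)\bc-f(x)-(g_k(x)+t)\bc\notin C
\quad\text{for all }x\in X,\ t>0.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $\varphi$ be as in Proposition~\ref{scal}.
Once $x_0,\ldots,x_m$ are chosen, put $\varphi_m:=\varphi+g_m$; this function is lower semicontinuous.
We have $\varphi_0(x_0)=0$ and $S_0=\{\varphi_0\le0\}$.
By the $\epsilon$-minimality of $x_0$ and Proposition~\ref{scal}(iii), $\varphi\ge-\epsilon/\kappa$ on $S_0$.
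Hence
\begin{equation}\label{S0}
\inf_X\varphi_0\ge-\frac\epsilon\kappa,
\qquad
\rho(x,x_0)\le\frac{\epsilon}{\de_0\kappa}\quad\text{for all }x\in S_0.
\end{equation}
It is enough to find points satisfying (ii) such that
\begin{equation}\label{A}
\varphi(\bx)+g(\bx)\le0
\end{equation}
and, for every $r>0$ and suitable $m<N$ and $\eta>0$,
\begin{equation}\label{B}
\varphi_m(x)>\varphi(\bx)+g(\bx)+\eta
\quad\text{whenever }d(x,\bx)\ge r.
\end{equation}
Indeed, (ii) implies $x_i\to\bx$.
Inequality \eqref{A} gives (iii) by Proposition~\ref{scal}(i); it also gives $\bx\in S_0$ and hence (i).
Inequality \eqref{B} gives (iv) by Proposition~\ref{scal}(ii).
For the same reason, the relation in (v) holds if $\bx$ minimizes $\varphi_k$.

\underline{Case (a).}
Here the classical construction applies.
Choose $x_i$ inductively so that
\[
\varphi_{i-1}(x_i)\le\varphi_{i-1}(x_{i-1}),
\qquad
\varphi_{i-1}(x_i)<\inf_X\varphi_{i-1}+\de_i\epsilon_i/2.
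\]
The numbers $t_i:=\varphi_i(x_i)=\varphi_{i-1}(x_i)$ are nonpositive and nonincreasing.
Thus the closed sets $S_i:=\{\varphi_i\le t_i\}$ are nonempty and decreasing.
On the larger set $T_i:=\{\varphi_i\le t_i+\de_i\epsilon_i/2\}$ we have
\[
\de_i\rho(x,x_i)=\varphi_i(x)-\varphi_{i-1}(x)<\de_i\epsilon_i.
\]
So $\diam T_i\to0$, and the sets $S_i$ have a common point $\bx$, which satisfies (ii).
For $i\ge m$ we have $\varphi_i(\bx)\le t_i\le t_m$.
Letting $i\to\infty$, we get $\varphi(\bx)+g(\bx)\le t_m\le0$ for every $m$.
This proves \eqref{A}.
It also proves \eqref{B}, with any $m$ such that $\diam T_m<r$ and with $\eta:=\de_m\epsilon_m/2$.

\underline{Case (b).}
We look for $x_1,\ldots,x_k$ and $\bx$ such that
\begin{equation}\label{C}
\varphi_k(\bx)=\min_X\varphi_k\le0,
\qquad
\rho(\bx,x_i)<\epsilon_i\quad(i=1,\ldots,k).
\end{equation}
If $\inf\varphi_0=0$, take all these points equal to $x_0$.
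Suppose that $\inf\varphi_0<0$.
Choose $\beta\in(0,\epsilon_k]$ such that $\{u\mid\rho(u,0)<\beta\}$ is bounded, and then $\theta\in(\inf\varphi_0,0)$ such that
\begin{equation}\label{theta}
\theta-\inf\varphi_0\le\beta\min\{\de_1,\ldots,\de_k\}.
\end{equation}
Let $l:=k-n\in\{0,1\}$.
If $l=1$, pick any $x_1$ with $\varphi_0(x_1)<\theta$.
The set $\{\varphi_l<\theta\}$ is nonempty and bounded.
Indeed, for $l=0$ it is contained in $S_0$.
For $l=1$ it contains $x_1$, and its points satisfy $\rho(x,x_1)<\beta$ by \eqref{theta}.

Put
\[
F_0:=\varphi_l,\qquad
F_i:=\de_{l+i}\rho(\cdot,0)\quad(i=1,\ldots,n),\qquad
\gamma:=\theta-\inf\varphi_l>0.
\]
For $i\ge1$ we have $\inf F_i=0$, and $\{F_i<\gamma\}$ is bounded by \eqref{theta}, because $\gamma\le\theta-\inf\varphi_0$.
Proposition~\ref{key} provides $x_{l+1},\ldots,x_k$ and a minimizer $\bx$ of $\varphi_k$ with $\varphi_k(\bx)<\theta<0$.
Moreover,
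\[
\sum_{i=1}^k\de_i\rho(\bx,x_i)=\varphi_k(\bx)-\varphi_0(\bx)<\theta-\inf\varphi_0.
\]
By \eqref{theta}, $\rho(\bx,x_i)<\beta\le\epsilon_i$ for $i=1,\ldots,k$.
This proves \eqref{C}.

Now set $x_i:=\bx$ for $i>k$.
Then $g(\bx)=g_k(\bx)$, and \eqref{C} yields (ii), \eqref{A} and (v).
Finally,
\[
\varphi_{k+1}(x)\ge\varphi(\bx)+g(\bx)+\de_{k+1}\rho(x,\bx)
\quad\text{for all }x\in X.
\]
Since $\rho$ is a gauge-type function, this gives \eqref{B} with $m=k+1$.
\end{proof}

\section{Comments and Corollaries}\label{S4}

We now relate Theorem~\ref{main} to earlier results and show that its numerical bounds are exact.
All examples are scalar: $Y=\R$, $C=\R_+$ and $\bc=1$.
In this setting the relation in (v) says that $\bx$ minimizes $f+g_k$.
If $f$ is bounded below, every $x_0$ is $\epsilon$-minimal for some $\epsilon$.

\begin{rem}\label{R}
1. Case (a) contains \cite[Theorem~11]{KPS2} with $N=+\infty$, since the semicontinuity assumed there implies that the sublevel sets are closed.
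The cone need not be pointed or have interior points.
Conclusion (iv) is uniform outside each ball around $\bx$ and has a positive margin $\eta$; it is a vector form of the strong minimality of Loewen and Wang \cite{LoeWan01}.
Estimate (i) has $d(\bc,-C)$ in place of $d(\bc,Y\setminus C)$.
The first number is never smaller, because $-C$ misses $\Int C$.
For the nonnegative orthant of the Euclidean space $\R^m$ and $\bc=(1,\ldots,1)$, the two numbers are $\sqrt m$ and $1$.
These refinements come from scalarization alone; the substantial part of the theorem is case (b).

2. In case (b) we have $x_i=\bx$ for all $i\ge N-1$ if $N$ is finite.
The suprema in the finite-$N$ conclusions of \cite[Theorem~11]{KPS2} then vanish, and those conclusions follow from (iii) and from (v) with $t=\de_{N-1}\rho(x,\bx)$.
If $N=+\infty$ and $\sum\de_i<\infty$, the whole series collapses to $k+2$ terms.

3. Without further assumptions, the finite-$N$ conclusions are false.
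In the scalar case they imply \cite[Corollary~14]{KPS2} that $\bx$ minimizes
\begin{equation}\label{false}
f+\sum_{i=0}^{N-2}\de_i\rho(\cdot,x_i)+\de_{N-1}\rho(\cdot,\bx).
\end{equation}
Let $\rho(x,u)=\|x-u\|^2$.
For $N=1$, this is impossible for $f(x)=e^x$ on $\R$.
For $N=2$, take $X=L_2[0,1]$, $x_0=0$, $\de_0=1$ and
$f(x)=(\|x\|-2)^2+\int_0^1s\,x(s)^2ds$.
The function $f+\|\cdot\|^2$ decreases at a linear rate away from $0$, so $\bx\ne0$.
Its gradient must then vanish at $\bx$, that is, $(2-2/\|\bx\|+s)\bx(s)=0$ a.e., which forces $\bx=0$.
Thus, for the squared norm of $L_2[0,1]$, the finite-$N$ statement holds exactly when $N\ge3$.
Proposition~\ref{c0} below refutes \eqref{false} for all finite $N$ at once.

The proof in \cite{KPS2}, like that of \cite[Theorem~3]{KPS1}, infers from $x\notin S_m$ that $x$ violates the condition which cuts $S_m$ out of $S_{m-1}$.
This is legitimate when each of these conditions implies the preceding one.
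That is so if $N=+\infty$ or if $\rho$ satisfies the triangle inequality, so the Ekeland-type corollaries in those papers are not affected.

4. If $X$ has the RNP, Proposition~\ref{key} with $n=1$ can also be obtained by applying Stegall's principle to $F_0$ and $F_1$ with opposite linear functionals; compare the results on nearest points of bounded sets in \cite{BorFit89}.
This route is not available under $(P_1)$ or $(P_2)$ alone.
\end{rem}

The optimality of $k$ rests on the following construction.

\begin{prop}\label{ex}
Let $E=\ell_2$ and $n=1$, or $E=L_1[0,1]$ and $n=2$.
There are an equivalent norm $\nn\cdot$ on $E$ and a bounded continuous nonconstant $f:E\to\R$ such that
\begin{equation}\label{exs}
f+\sum_{i=1}^n\min\{\nn{\cdot-y_i}^2,\gamma\}
\end{equation}
has no minimizer, whatever $y_1,\ldots,y_n\in E$ and $\gamma\in(0,+\infty]$.
\end{prop}

\begin{proof}
We use two properties of $E$ with its usual norm.

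(A) \emph{If $n$ closed balls of radii at least $r>0$ have a common point, then their intersection contains an infinite sequence with mutual distances at least $r/2$.}
This is clear for $\ell_2$.
For $L_1$, shrink the two balls towards a common point until both have radius $r$, and translate them so that their centres are $\pm b$, where $\|b\|\le r$.
If $\|b\|\le r/2$, the intersection contains $(r/2)\B$, and disjointly supported functions of norm $r/2$ will do.
Otherwise, let $\sigma_m$ be independent symmetric $\pm1$-valued functions with respect to the atomless probability measure $|b(s)|ds/\|b\|$.
Then $\|\sigma_mb\pm b\|=\|b\|\le r$ and $\|\sigma_mb-\sigma_lb\|=\|b\|>r/2$ for $m\ne l$.

(B) \emph{There is a nonzero $u^*\in E^*$ which, in the case $n=2$, attains its infimum on no closed ball of positive radius.}
For $L_1$, take $u^*(u):=\int_0^1s\,u(s)ds$, which does not attain its norm.

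Let $q=2$ for $\ell_2$ and $q=1$ for $L_1$.
The space $E$ is isometric to the $\ell_q$-sum $X$ of countably many copies of itself, and we work in $X$, writing $x=(u_0,u_1,\ldots)$.
Let $\nn\cdot$ be the Minkowski functional of
\[
\Bigl\{x\in X\Bigm|\sum_{j=0}^\infty(\|u_j\|-2^{-j})_+^q\le1\Bigr\}.
\]
This set is closed, convex and symmetric and lies between $\B$ and $3\B$.
If $\nn x=r>0$, then replacing one coordinate $u_j$ by a vector of norm at most $\max\{\|u_j\|,2^{-j}r\}$ does not increase $\nn x$.

Take a dense sequence $\{b_m\}$ in $E$ and define
\[
\omega_j(u):=\sum_{m=1}^\infty2^{-m}(4^{-j}-\|u-b_m\|)_+,
\qquad
f(x):=\arctan u^*(u_0)+\sum_{j=1}^\infty\omega_j(u_j).
\]
Each $\omega_j$ is continuous and $0<\omega_j\le4^{-j}$, so $f$ is bounded and continuous.
Along any sequence with mutual distances at least $2\cdot4^{-j}$, each summand of $\omega_j$ is nonzero at most once.
Hence $\omega_j$ tends to $0$ along such a sequence.

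Fix $x=(u_j)$ and put $r_i:=\nn{x-y_i}$.
If $r_i>0$, then for each $j$ there is a closed ball $B_{ij}\ni u_j$ in $E$, of radius at least $2^{-j}r_i$, such that moving $u_j$ within $B_{ij}$ does not increase $\nn{x-y_i}$.

Suppose that all $r_i$ are positive, and choose $j\ge1$ with $2^{-j}\min_ir_i\ge4\cdot4^{-j}$.
By (A), $\bigcap_iB_{ij}$ contains a point $u$ with $\omega_j(u)<\omega_j(u_j)$.
Replacing $u_j$ by $u$ decreases \eqref{exs}.

Otherwise at most $n-1$ of the $r_i$ are positive.
By (B), there is a $u$ with $u^*(u)<u^*(u_0)$ which belongs to $B_{i0}$ whenever $r_i>0$.
Replace $u_0$ by $u_0+t(u-u_0)$ with small $t>0$.
Then $f$ decreases at a linear rate, the terms with $r_i>0$ do not increase, and the terms with $r_i=0$ are $O(t^2)$.
Again \eqref{exs} decreases.
\end{proof}

\begin{cor}
None of the four values of $k$ in Theorem~\ref{main}\textup{(b)} can be lowered without losing conclusion \textup{(v)}.
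\end{cor}

\begin{proof}
Use Proposition~\ref{ex} with $\rho(x,u):=\min\{\nn{x-u}^2,\gamma\}$ and all $\de_i=1$.
If $\gamma=+\infty$, then $S_0$ is bounded and $f+g_{n-1}$ is of the form \eqref{exs}.
So $k=n-1$ is impossible when $S_0$ is bounded.

Next, choose $x_0$ with $f(x_0)>\inf f$.
Take $\gamma>0$ so small that $f(x)>\inf f+(n+1)\gamma$ whenever $\nn{x-x_0}^2\le\gamma$.
A minimizer $\bx$ of $f+g_n$ would satisfy $f(\bx)\le\inf f+(n+1)\gamma$.
Hence $\rho(\bx,x_0)=\gamma=\max\rho$, and $\bx$ would also minimize $f+\sum_{i=1}^n\rho(\cdot,x_i)$.
So $k=n$ is impossible in general.
\end{proof}

The assumption concerning $c_0$ cannot be dropped.
The renorming used below is of the kind familiar from the theory of almost square spaces \cite{BLR16}.

\begin{prop}\label{c0}
If a Banach space $X$ contains $c_0$, then there are an equivalent norm $\nn\cdot$ and a bounded Lipschitz $f:X\to\R$ such that no function
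$f+\sum_{i=0}^m\de_i\nn{\cdot-x_i}^2$
with $m<\infty$, $\de_i\ge0$ and $x_i\in X$ has a local minimizer.
\end{prop}

\begin{proof}
Let $Z\subset X$ be isomorphic to $c_0$.
Applying the Hahn--Banach theorem coordinatewise, extend an isomorphism of $Z$ onto $c_0$ to a bounded operator $T:X\to\ell_\infty$.
Let $e_j\in Z$ be the preimages of the unit vectors, and put
\[
\nn u:=\max\{\|Tu\|_\infty,\ 2\|T\|\,d(u,Z)\},
\qquad
f(x):=\sum_{j=1}^\infty2^{-j}\arctan(Tx)_j.
\]
With $K:=\|(T|_Z)^{-1}\|$ we have $\|u\|\le K\|Tu\|_\infty+(1+K\|T\|)d(u,Z)$, so $\nn\cdot$ is an equivalent norm.
Moreover, $\limsup_j|(Tu)_j|\le\|T\|d(u,Z)\le\nn u/2$.
Therefore, if $u\ne0$, then $\nn{u+te_j}\le\nn u$ for all large $j$ and all $|t|\le\nn u/4$.

Given $x\in X$, choose $j$ which is large enough for all nonzero vectors $x-x_i$.
When $x$ is replaced by $x-te_j$ with small $t>0$, the perturbation increases by at most $O(t^2)$, while $f$ decreases at a linear rate.
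\end{proof}

\begin{cor}\label{lat}
For a Banach lattice $X$, the following are equivalent:
\begin{enumerate}
\item
$X$ does not contain $c_0$;
\item
for all data as in Theorem~\ref{main} with $\rho$ invariant and $N\ge5$, all five conclusions of that theorem can be satisfied with $k=3$;
\item
for every equivalent norm $\nn\cdot$ and every bounded Lipschitz $f:X\to\R$, some function $f+\sum_{i=0}^m\de_i\nn{\cdot-x_i}^2$ with $m<\infty$ and $\de_i\ge0$ attains its minimum.
\end{enumerate}
\end{cor}

\begin{proof}
Theorem~\ref{main} gives (i)$\Rightarrow$(ii), and the scalar case of its conclusion (v) gives (ii)$\Rightarrow$(iii).
Proposition~\ref{c0} gives (iii)$\Rightarrow$(i).
\end{proof}

We conclude with the two most common kinds of perturbation: powers of a norm and bump functions.

\begin{cor}\label{pow}
Let $X$ be a Banach space with $(P_n)$, and let $Y$, $C$, $\bc$ and $f$ be as in Theorem~\ref{main}.
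Let $p,\epsilon,\lambda,\de,\eta>0$, and suppose that $f(x)-f(x_0)\in C+\epsilon\B$ whenever $f(x_0)-f(x)\in C$.
Then there are $\bx,x_1,\ldots,x_n\in X$ such that, with
\[
g(x):=\frac{\epsilon}{\lambda^p}\|x-x_0\|^p+\de\sum_{i=1}^n\|x-x_i\|^p+\de\|x-\bx\|^p,
\]
\begin{enumerate}
\item
$\|\bx-x_0\|\le\lambda/d(\bc,-C)^{1/p}$ and $\|\bx-x_i\|<\eta$ for $i=1,\ldots,n$;
\item
$f(x_0)-f(\bx)-g(\bx)\bc\in C$;
\item
$f(\bx)+g(\bx)\bc-f(x)-g(x)\bc\notin C$ for all $x\ne\bx$.
\end{enumerate}
\end{cor}

\begin{proof}
Take $\rho(x,u):=\|x-u\|^p$, $N:=n+2$, $\de_0:=\epsilon/\lambda^p$, $\de_i:=\de$ for $1\le i<N$, and $\epsilon_i:=\eta^p/i$.
The set $S_0$ is bounded by \eqref{S0}, so Theorem~\ref{main} applies with $k=n$.
\end{proof}

\begin{cor}\label{bump}
Let $X$ be a Banach space with $(P_n)$, and let $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous with finite infimum.
Let $b:X\to\R_+$ be bounded and continuous, with nonempty bounded support.
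Then $f-\sum_{i=0}^nb(\cdot-x_i)$ attains its minimum for some $x_0,\ldots,x_n\in X$.
\end{cor}

\begin{proof}
Choose $u$ and $z$ with $b(u)>0$ and $f(z)<\inf f+b(u)$.
Put $x_0:=z-u$ and $F_0:=f-b(\cdot-x_0)$.
Then $\gamma:=\inf f-\inf F_0$ satisfies $0<\gamma\le\sup b$, and the set $\{F_0<\inf f\}$ lies in a translate of the support of $b$.
Apply Proposition~\ref{key} with $F_i:=-b$ for $i\ge1$.
\end{proof}

\begin{rem}
1. Unlike the principle in \cite{DGZ93}, Corollary~\ref{bump} involves neither dilations nor limits.
The perturbation is therefore as smooth as $b$, and no bounds on the derivatives of $b$ are needed.

2. Corollary~\ref{lat} is a complete characterization for Banach lattices only.
For a general Banach space, each of $(P_1)$ and $(P_2)$ is sufficient for a finite principle, and the absence of $c_0$ is necessary.
We have not determined the exact class of such spaces.
\end{rem}

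\end{document}
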